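# Incentivizing Exploration with Very Noisy Reviews

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how much noise the free exploration supplied by heterogeneous agents can withstand. We use the model of [1, 8]. Each arm has an unknown attribute vector, and each agent has her own linear utility for attributes. She pulls the arm that looks best given the averages of past noisy reviews and the payments on offer. Every arm is somebody's favorite. Even so, a few unlucky reviews can leave an arm looking best to nobody, and it then receives no more reviews. We say that an arm *survives* if it is pulled infinitely often. Regret can be sublinear only if every arm survives.

The question matters most for a new product on a review platform. Its rivals are well known, and the noise $\sigma$ in one review may be much larger than the true differences between products. How likely is the product to find its customers, and how much does a budget $B$ help?

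We answer this up to constant factors, for all $\sigma\ge1$ and $B\ge0$. The answer depends on the number $k$ of *contested directions*. For example, if agents may weight $k$ attributes with either sign, such as spiciness, and weight the others nonnegatively, such as cleanliness, then there are $k$ contested directions. The best achievable survival probability has order

$$
q(\sigma,B)=\begin{cases}
\min\{1,(\sigma+B)/\sigma^2\}^{\lambda} & k=0,\\
\min\{1,(1+B)/\sigma^2\}^{\lambda/3} & k=1,\\
\big[\log\big(e+\sigma^2/(1+B)\big)\big]^{-\omega} & k=2,\\
1 & k\ge3.
\end{cases}\tag{1}
$$

Here $\lambda$ is an eigenvalue and $\omega$ is a solid angle, both determined by the support of the preference distribution.

With at most two contested directions, a constant chance of survival therefore costs order $\sigma^2$. With three it costs nothing, however noisy the reviews are. The reason is that a running average, read backwards, is a sampled Brownian motion, and Brownian motion becomes transient in dimension three. The nonnegative preferences of [1] have $k=0$. If they span the orthant in $\mathbb R^m$, then $\lambda=2/3$ for $m=2$, and $\lambda$ has order $m^22^{-m}$ in general.

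Earlier work falls into two groups, according to whether agents are paid. With payments, [10] characterizes the tradeoff between budget and reward for identical agents. For heterogeneous agents, [1, 8] obtain polylogarithmic regret with bounded expected payments. They do not determine what a smaller budget can buy.

Without payments, [5, 12] show that diverse contexts can make greedy choice efficient, and [15] characterizes its asymptotic failure in structured bandits. The paper [5] also bounds the success probability of greedy choice from below, by a quantity that tends to one as the noise vanishes. For identical agents, [3, 6, 16] estimate failure probabilities. Closest in method is [6], which reduces the analysis to the event that a scalar running mean never crosses a level. Our Theorem 1 extends that idea to vectors and payments. Closest in motivation is [13], which characterizes when heterogeneous Bayesian agents choosing between two binary-valued actions learn with probability near one, in a limit of noisy signals. Entrants facing known incumbents are studied under assortment control in [2]. To our knowledge, neither the threshold at three nor the tradeoff (1) has appeared before.

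On the probabilistic side, exit exponents of cones are classical [4, 9], and the orthant exponent is studied in [7, 11]. Our logarithmic case extends the known estimate for avoiding a half-line in three dimensions [14].

Section 2 sets up the problem. Section 3 gives a policy that attains (1) without knowing the attributes and never exceeds its budget. Section 4 shows that no policy does better, even one that knows the attributes and meets the budget only in expectation.

## 2 Problem Setting

There are $N\ge2$ arms with attribute vectors $u_i\in\mathbb R^m$. Reviews of arm $i$ are independent $\mathcal N(u_i,\sigma^2I_m)$ vectors, and $Y_{i,n}$ is the average of the first $n$. Arm $i$ starts with $n_i\in\{1,2,\dots,\infty\}$ reviews, where $Y_{i,\infty}=u_i$ represents a known arm. The model of [1] has every $n_i=1$. At time $t$, arm $i$ has $N(i,t)$ reviews and estimate $u_{i,t}=Y_{i,N(i,t)}$.

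Preferences $\theta_t$ are i.i.d., independent of the reviews, with compact support $\Theta$. The principal offers payments $c_{i,t}\ge0$. Agent $t$ pulls an arm maximizing $\theta_t\cdot u_{i,t}+c_{i,t}$, with ties favoring the larger payment. She collects that arm's payment and adds a review. Let $\theta_{\min}$ and $\theta_{\max}$ be the smallest and largest norms in $\Theta$.

Put $H_i(\theta)=\max_{j\ne i}\theta\cdot u_j$, and define

$$
D_i=\{x:\theta\cdot x\le H_i(\theta)\ \ \forall\theta\in\Theta\},\qquad
\varphi_i(x)=\Big(\min_{\theta\in\Theta}\,[H_i(\theta)-\theta\cdot x]\Big)^+,\qquad
\Phi_i=\sum_{n\ge1}\varphi_i(Y_{i,n}).
$$

When the other arms are known, $D_i$ is the set of estimates at which nobody strictly prefers arm $i$, and $\varphi_i$ is the lowest price of one more review. We call $\Phi_i$ the *toll* of arm $i$. From the definitions,

$$
\theta_{\min}\operatorname{dist}(x,D_i^c)\le\varphi_i(x)\le\theta_{\max}\operatorname{dist}(x,D_i^c).\tag{2}
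$$

The changes of attributes that no agent welcomes form the convex cone

$$
K=\{x:\theta\cdot x\le0\ \ \forall\theta\in\Theta\}.
$$

The number of contested directions is $k=m-\dim K$. Let $\omega\in(0,1]$ be the standard Gaussian measure of $K$ within its linear span. With $\mu$ the standard Gaussian measure on $\mathbb R^m$, let

$$
\lambda=\inf\Big\{\frac{\int|\nabla f|^2d\mu}{\int f^2d\mu}: f\not\equiv0\text{ is Lipschitz and vanishes on }K\Big\}.
$$

Throughout, $\sigma\ge1$. Constants $c,C>0$ may change from line to line. They may depend on $\Theta$ and the attribute vectors, but not on $\sigma$, $B$ or the $n_i$. We write $\mathbb B(x,r)$ for a closed ball.

## 3 Algorithm and Upper Bound

This section bounds from above the budget needed for a given chance of survival. The guarantees hold for all initial review counts.

### 3.1 Our Algorithm

The policy offers just enough to attract the most favorably disposed agents, and waits for one of them. This is a patient version of the reduced payment in Section 3.4 of [1]. It prices an arm only against well-reviewed rivals, so that it does not pay to overcome their estimation errors.

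**Algorithm 1.** The inputs are budgets $B_i\in[0,\infty]$ and a tolerance $\varepsilon>0$. Set $\varepsilon_n=\varepsilon2^{-n-1}$ and $\ell_n=\lceil4Nm\theta_{\max}^2\sigma^2/\varepsilon_n^2\rceil$. At each time $t$, for each arm $i$ with $n=N(i,t)<\infty$:

1. Let $\mathcal S=\{j\ne i:N(j,t)\ge\ell_n\}$.
2. If $\mathcal S\ne\emptyset$, compute the price $\big(\varepsilon_n+\min_{\theta\in\Theta}\max_{j\in\mathcal S}\theta\cdot(u_{j,t}-u_{i,t})\big)^+$.
3. Offer this price if the unspent part of $B_i$ covers it.

All other offers are zero.

### 3.2 Assumptions

**Assumption 1.** *$\Theta$ does not contain $0$ and is not contained in a single ray.*

The first condition excludes agents who can be bought for arbitrarily little. The second says that preferences are heterogeneous.

**Assumption 2.** *Each arm is the unique best arm for a positive fraction of agents. Equivalently, $u_i\notin D_i$ for all $i$.*

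By the law of large numbers, losing any arm then causes linear regret.

**Assumption 3.** *Each $D_i$ lies within a bounded distance of $K$, and $D_1$ has nonempty interior.*

This is automatic when $k=0$. Indeed, $D_i$ contains a translate of $K$, and if $\mathbb B(z,1)\subset K$ then $D_i+(\max_j|u_j|)z\subset K$. For general $k$, the first condition holds if $\Theta$ is finite or the rays through $\Theta$ form a convex cone. The second only removes a trivial case: without it, $\Phi_1=0$ and arm 1 survives unpaid.

Call a closed convex set $D$ *admissible* if, for some $z$, $\rho_0>0$ and $M$,

$$
\mathbb B(z,\rho_0)+K\subset D\subset\mathbb B(0,M)+K.
$$

Thus $D_1$ is admissible. An admissible set satisfies $D+K\subset D$, and

$$
\text{every }x\in D\text{ is within }M+|z|\text{ of some }x'\text{ with }\mathbb B(x',\rho_0)+K\subset D.\tag{3}
$$

### 3.3 General Results

The first theorem identifies the toll as the exact price of survival. The second shows that Algorithm 1 attains (1).

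**Theorem 1.** *(a) There are random variables $\Delta_i\ge0$, with $\Delta_i$ independent of $\Phi_i$ and $E\Delta_i\le\varepsilon$, such that Algorithm 1 spends at most $\min\{B_i,\Phi_i+\Delta_i\}$ on arm $i$. Arm $i$ survives almost surely on $\{\Phi_i=0\}\cup\{\Phi_i+\Delta_i\le B_i\}$. If all arms survive, the regret per period tends to zero.*

*(b) If $n_1=1$ and the other arms are known, every policy spends at least $\Phi_1$ whenever arm 1 survives.*

**Theorem 2.** *Run Algorithm 1 with $B_1=B$ and $\varepsilon=B/4$, or with any $\varepsilon$ if $B=0$. Then arm 1 survives with probability at least $c\,q(\sigma,B)$.*

We need two lemmas. Let $W$ be a standard Brownian motion in $\mathbb R^m$, started at $x$ under $P_x$. Let $T_D$ be its hitting time of $D$.

**Lemma 1 (time inversion).** *If $W_0=u_i$, then $(W_{\sigma^2/n})_{n\ge1}$ has the law of $(Y_{i,n})_{n\ge1}$.*

*Proof.* Both are Gaussian with mean $u_i$ and covariances $\sigma^2I_m/\max\{n,n'\}$. □

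We therefore take $Y_{1,n}=W_{\sigma^2/n}$, and write $G=\{\sigma^2/n:n\ge1\}$ for the grid of sampling times. Early reviews correspond to late Brownian times.

For $k\le2$, set $g(r)=1$ for $r\le1$. For $r\ge1$, set

$$
g(r)=r^\lambda\quad(k\le1),\qquad g(r)=(1+\log r)^\omega\quad(k=2).
$$

Let $\gamma=1,3,4$ for $k=0,1,2$ respectively. Let $\bar B=B+\sigma$ if $k=0$, and $\bar B=B+1$ otherwise. Then

$$
R:=(\sigma^2/\bar B)^{1/\gamma}\le\sigma,\qquad q(\sigma,B)\asymp1/g(R).
$$

**Lemma 2.** *Suppose $k\le2$.*

*(a) For each admissible $D$ there is $C$ such that $P_x(T_D>r^2)\le Cg(1+\operatorname{dist}(x,D))/g(r)$ for all $x$ and $r>0$.*

*(b) $P_{u_1}(T_{D_1}>r^2)\ge c/g(r)$ for all $r>0$.*

*Moreover, $0<\lambda\le1$ if $k\le1$, and $\lambda<1$ if $k=0$.*

*Proof for $k\le1$.* The process $e^{-s}W_{e^{2s}}$ is an Ornstein–Uhlenbeck process. Killed on $K$, it has a compact self-adjoint semigroup $Q_s$ on $L^2(K^c,\mu)$, with top eigenvalue $e^{-\lambda s}$. The set $K^c$ is either connected or a pair of opposite half-spaces. In both cases, the projection of $1$ onto the top eigenspace is positive on $K^c$.

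Since $\dim K\ge m-1$, the process can hit $K$, so $\lambda>0$. The test function $(\theta\cdot x)^+$, with $\theta\in\Theta$, gives $\lambda\le1$. If $k=0$ and $\lambda=1$, this function is a ground state, hence positive on $K^c$. Then $K$ is a half-space, contrary to Assumption 1.

For $|y|=1$, the density of $\mathcal N(y,I_m)$ with respect to $\mu$ has $L^2$ norm $e^{1/2}$. Pairing it with $Q_{\log r}1$ and rescaling gives $P_y(T_K>r^2)\le2(|y|/r)^\lambda$ for all $y$. Now translate $K$ to the point of $D$ nearest to $x$. Since $D+K\subset D$,

$$
P_x(T_D>r^2)\le2\big(\operatorname{dist}(x,D)/r\big)^\lambda.\tag{4}
$$

This proves (a). The bound (4) also holds with $K$ in place of $D$.

For (b), choose $\theta\in\Theta$ such that the half-space $U=\{x:\theta\cdot x>H_1(\theta)\}$ contains $u_1$. This half-space misses $D_1$. Let $U_0=\mathbb B(\theta,|\theta|/2)\subset K^c$. By the spectral theorem, a motion started uniformly on $U_0$ has $P(T_K>r^2)\ge cr^{-\lambda}$ for $r\ge1$.

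Start instead uniformly on $LU_0$, and let $r\ge L$. Scaling, and (4) for $K$ applied at time $T_{D_1}$, give

$$
P(T_{D_1}>r^2)\ge P(T_K>2r^2)-P(T_{D_1}\le r^2,\ T_K>2r^2)\ge(cL^\lambda-2M^\lambda)r^{-\lambda}.
$$

Fix $L$ so large that the coefficient is positive and $LU_0\subset U$. The time-one density of the motion started at $u_1$ and killed outside $U$ is bounded below on $LU_0$. This proves (b) for large $r$, and monotonicity covers the rest.

*Proof for $k=2$.* Write $W=(X,Z)$, with $X\in K^\perp\cong\mathbb R^2$ and $Z\in\operatorname{span}K$. For $s\ge3$ put

$$
\Lambda(s)=(\log s)^\omega,\qquad f(s)=(\log s)^{\omega-1}.
$$

Then $f\le1$ is nonincreasing and $\Lambda'(s)=\omega f(s)/s$. We weight occupation times by $f$, which makes their conditional mean nearly independent of the time of the first hit. If $\omega=1$, then $K$ is a subspace, and all error terms below that come from $Z$ are absent.

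We use two Gaussian estimates. If $|X_0|\le\rho$ and $\rho\ge1$, then

$$
\frac1v-\frac{2\rho^2}{v^2}\le2P(|X_v|\le1)\le\min\Big\{2,\frac1v\Big\},\qquad
|P(Z_v\in K)-\omega|\le\frac{|Z_0|}{\sqrt v}.\tag{5}
$$

(a) By (3), after a translation and a fixed rescaling, $D$ contains the tube $\mathcal T=\{|X|\le1,\ Z\in K\}$. Also $|W_0|\le\rho$, for some $2\le\rho\le C(1+\operatorname{dist}(x,D))$. For $t\ge\rho^2$ let

$$
A=2\int_{\rho^2}^tf(s)1\{W_s\in\mathcal T\}\,ds.
$$

By (5),

$$
EA\ge\int_{\rho^2}^tf(s)\big(\omega/s-3\rho s^{-3/2}\big)\,ds\ge\Lambda(t)-\Lambda(\rho^2)-6.
$$

Let $\tau$ be the first time from $\rho^2$ on at which $W\in\mathcal T$. On $\{\tau\le t\}$, split the integral at $2\tau$ and apply (5) from time $\tau$:

$$
E[A\mid\mathcal F_\tau]\le[\Lambda(\tau)+2]+[\Lambda(t)-\Lambda(\tau)+1]+2f(\tau)|Z_\tau|/\sqrt\tau.
$$

For $\omega<1$ we have $E\sup_{s\ge\rho^2}f(s)|Z_s|/\sqrt s\le C$. Indeed, on $[2^l,2^{l+1}]$ this supremum has $p$th moment at most $C_pl^{p(\omega-1)}$, which is summable for large $p$. Hence $EA\le\Lambda(t)P(\tau\le t)+C$. It follows that $P(\tau>t)\le(\Lambda(\rho^2)+C)/\Lambda(t)$, which gives (a).

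(b) Translate and rescale so that $u_1=0$ and $D_1\subset\{|X|\le1,\ \operatorname{dist}(Z,K)\le1\}$. For a large $s_*$ and $t\ge2s_*$, let

$$
A=2\int_{s_*}^{2t}f(s)\,1\{|X_s|\le1,\ \operatorname{dist}(Z_s,K)\le1+\sqrt s/\log s\}\,ds.
$$

Within its span, the $d$-neighborhood of $K$ lies in a translate of $K$ by a vector of length $Cd$. So the condition on $Z_s$ has probability at most $\omega+C/\log s$, and

$$
EA\le\Lambda(2t)-\Lambda(s_*)+C.
$$

Let $\tau$ be the first time from $s_*$ on at which $W\in D_1$, and condition on $\mathcal F_\tau$ with $\tau\le t$.

- For $s\in[\tau+1,\tau+\tau/\log^4\tau]$, Chebyshev's inequality gives the condition on $Z_s$ probability at least $1-m/\log^2\tau$. By (5), this interval contributes at least $f(2\tau)(\log\tau-4\log\log\tau-C)\ge\Lambda(2\tau)-C$. If $\omega=1$, use $[\tau+1,2\tau]$ instead.
- For $s\in[2\tau,2t]$, the condition on $Z_s$ holds whenever $Z_s-Z_\tau\in K$, which has probability $\omega$. This interval contributes at least $\Lambda(2t)-\Lambda(2\tau)-C$.

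Thus $EA\ge(\Lambda(2t)-C)P(\tau\le t)$. The constants do not depend on $s_*$. Fixing $s_*$ large therefore gives $P(\tau>t)\ge1/\Lambda(2t)$.

It remains to avoid $D_1$ before time $s_*$. Let $v_t(x)=\Lambda(2t)P_x(T_{D_1}>t-s_*)$. This function vanishes on $D_1$, is at most $Cg(1+|x|)$ by (a), and has $Ev_t(W_{s_*})\ge1$. So its integral over some compact subset of $D_1^c$, chosen independently of $t$, is at least $c$.

The set $D_1^c$ is connected, being a union of open half-spaces whose normals are not all parallel. Hence the time-$s_*$ density of the motion killed on $D_1$ is bounded below on that compact set. We conclude that $P_{u_1}(T_{D_1}>t)\ge c/\Lambda(2t)$. □

We can now prove the two theorems.

*Proof of Theorem 1.* Let $\eta_{i,n}=\theta_{\max}\max_{j\ne i}\sup_{l\ge\ell_n}|Y_{j,l}-u_j|$. Lemma 1 and Doob's $L^2$ inequality give $E\eta_{i,n}\le\varepsilon_n$. Set $\Delta_i=\sum_n(\varepsilon_n+\eta_{i,n})$. It has mean at most $\varepsilon$ and depends only on the other arms' reviews.

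Any price computed for arm $i$ at count $n$ is at most

$$
\Big(\varepsilon_n+\eta_{i,n}+\min_{\theta\in\Theta}[H_i(\theta)-\theta\cdot Y_{i,n}]\Big)^+\le\varepsilon_n+\eta_{i,n}+\varphi_i(Y_{i,n}).\tag{6}
$$

At most one payment is made at each count. This proves the spending bound. It also shows that no offer is withheld when $\Phi_i+\Delta_i\le B_i$.

Let $V\ne\emptyset$ be the set of surviving arms. Their estimates converge to the truth. By Assumption 2 and the left side of (6), their offers are eventually zero. This proves the claim about regret.

Suppose $i\notin V$, with final count $n$.

- If $\Phi_i=0$ or $n=\infty$, then $Y_{i,n}\notin D_i$ almost surely, since $\partial D_i$ has measure zero and $u_i\notin D_i$.
- If $n<\infty$ and $\Phi_i+\Delta_i\le B_i$, then eventually $V\subset\mathcal S$. Hence $\liminf_tc_{i,t}\ge\varepsilon_n+\min_\theta\max_{j\in V}\theta\cdot(u_j-Y_{i,n})$.

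In either case, some open set meeting $\Theta$ consists of agents who, at all late times, strictly prefer $i$ to every arm in $V$. Almost surely, every open set meeting $\Theta$ receives infinitely many agents. So arms outside $V$ are pulled infinitely often, a contradiction.

For (b), offers on other arms are nonnegative, so a pull of arm 1 at count $n$ costs at least $\varphi_1(Y_{1,n})$. □

*Proof of Theorem 2.* By Theorem 1 and Markov's inequality for $\Delta_1$, it suffices to show $P(\Phi_1\le B/2)\ge cq(\sigma,B)$. Let $L\ge2$ be a large constant.

*Case $k=0$.* Put $s=(LR)^2$. By Lemma 2, the event $\{T_{D_1}>s\}$ has probability at least $c/g(LR)$. If $B<\sigma$, then $s\ge\sigma^2$ and $\Phi_1=0$ on this event. Otherwise, (2) gives $\varphi_1(W_{s'})\le\theta_{\max}|W_{s'}-W_s|$ on this event. The conditional mean of $\Phi_1$ is then at most

$$
C\sum_{n<\sigma^2/s}\frac\sigma{\sqrt n}\le\frac{C\sigma^2}{LR}\le\frac{CB}L.
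$$

Markov's inequality finishes this case.

*Case $k\in\{1,2\}$.* Now $D_1$ lies in a slab of width $2M$, so $\varphi_1\le C$. Put $n_0=\lceil(\sigma\bar B)^{2/3}/L^2\rceil$ and $s=\sigma^2/n_0$. Since $\sqrt s\le L(\sigma^2/\bar B)^{1/3}$, Lemma 2 gives $P(T_{D_1}>s)\ge c_L/g(R)$. For $k=2$ this uses that $g$ is logarithmic.

Given that event, the expected number of $n$ with $Y_{1,n}\in D_1$ is zero if $n_0=1$. Otherwise it is at most

$$
\sum_{n<n_0}\frac M{\sqrt{\sigma^2/n-\sigma^2/n_0}}\le\frac{2Mn_0^{3/2}}\sigma\le\frac{C\bar B}{L^3}.
$$

With conditional probability at least $1/2$, the number is at most twice this bound. For large $L$, it is then zero if $B\le1$, and it gives $\Phi_1\le B/2$ if $B>1$.

*Case $k\ge3$.* The projection of $D_1$ onto $K^\perp$ lies in a ball of radius $M$. Take an open half-space that contains $u_1$ and misses $D_1$. With positive probability, $W$ stays in it until its projection has norm at least $2M$. By transience, the projection then avoids the ball forever with positive probability. So $P(\Phi_1=0)\ge P_{u_1}(T_{D_1}=\infty)>0$. □

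At the two extremes of the budget, we obtain exact constants.

**Corollary 1.** *With no payments, for every $\sigma$ and all initial counts, all arms survive with probability at least*

$$
\prod_iP_{u_i}(T_{D_i}=\infty).
$$

*This product is positive if $k\ge3$. If $n_1=1$ and the other arms are known, the survival probability of arm 1 tends to $P_{u_1}(T_{D_1}=\infty)$ as $\sigma\to\infty$.*

*Proof.* The tolls are independent, so the bound follows from Theorem 1 and Lemma 1. The positivity argument just given applies to each arm. With known rivals and no payments, arm 1 survives exactly when $\Phi_1=0$, up to a null set. A Brownian path that hits $D_1$ almost surely enters its interior, and $G$ becomes dense as $\sigma\to\infty$. □

For example, let preferences cover the unit sphere in $\mathbb R^m$ with $m\ge3$. Suppose the rivals lie in a ball of radius $\rho$ whose center is at distance $d>\rho$ from $u_1$. Then arm 1 survives unpaid with probability at least $1-(\rho/d)^{m-2}$, at every noise level.

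**Corollary 2.** *If $n_1=1$ and the other arms are known, the infimum expected payment for almost sure survival of arm 1 is $E\Phi_1$. With $v_m$ the volume of the unit ball,*

$$
\lim_{\sigma\to\infty}\frac{E\Phi_1}{\sigma^2}=\frac2{v_m}\int_{D_1}\frac{\varphi_1(y)}{|y-u_1|^{m+2}}\,dy.
$$

*Proof.* The first claim is Theorem 1 with $B_1=\infty$ and $\varepsilon\to0$. Next, $\sigma^{-2}E\Phi_1$ is a Riemann sum for $\int_0^\infty E\varphi_1(W_{1/v})\,dv$. The integrand is continuous and at most $Cv^{-1/2}e^{-cv}$, so the sum converges. Integrating the Gaussian density over $v$ gives the formula. □

We next evaluate $\lambda$. If $m=2$ and the preferences span a sector of angle $\psi\le\pi$, then $K^c$ is a wedge of angle $\pi+\psi$. The ground state is its positive homogeneous harmonic function, and $\lambda=\pi/(\pi+\psi)$. For orthants, large-$m$ estimates appear in [7, 11]. We include a short proof of the form quoted in the introduction.

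**Proposition 1.** *If $K=(-\infty,0]^m$, then $\lambda\asymp m^22^{-m}$, with absolute constants.*

*Proof.* Let $\chi(x)=\min\{1,(1-mx)^+\}$ and $f=1-\prod_j\chi(x_j)$. Under the Gaussian measure, $\int\chi^2\le\int\chi\le\frac12+\frac1{4m}$ and $\int\chi'^2\le m$. So $\int f\ge1/4$ and $\int|\nabla f|^2\le Cm^22^{-m}$.

Conversely, let $f$ vanish on $K$. Put $w=2^m1_K-1$, and let $P_s$ be the Ornstein–Uhlenbeck semigroup. Cauchy–Schwarz in its eigenbasis gives

$$
\Big(\int f\Big)^2=\Big(\int fw\Big)^2\le I\int|\nabla f|^2,\qquad I=\int_0^\infty\langle w,P_sw\rangle\,ds.
$$

Two standard normals with correlation $\cos v$ are both negative with probability $\frac12-\frac v{2\pi}$. Substituting $e^{-s}=\cos v$ gives

$$
I=\int_0^{\pi/2}\big[(2-2v/\pi)^m-1\big]\tan v\,dv.
$$

The range $v\le\pi/4$ contributes at most $2^m\int_0^\infty2ve^{-mv/\pi}dv=2\pi^22^m/m^2$. The rest contributes at most $Cm(3/2)^m$. The Gaussian Poincaré inequality now gives $\lambda\ge1/(1+I)\ge cm^22^{-m}$. □

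### 3.4 Practical Issues

Algorithm 1 may wait a long time for a suitable agent. When $k=0$, waiting is unnecessary if the budget need only hold in expectation.

**Algorithm 2.** Fix $n\le\sigma^2$. While some arm has fewer than $n$ reviews, make the "pay whatever it takes" offer of [1], namely $\max_{\theta,j}\theta\cdot(u_{j,t}-u_{i,t})$, on an arm $i$ with the fewest reviews. Afterwards, offer nothing.

Payments end within $Nn$ periods. By Doob's inequality, a pull at count $l$ costs at most $C(1+\sigma/\sqrt l)$ in expectation. The total is at most $C\sigma\sqrt n$, and is zero if $n=1$.

As in the proof of Theorem 1, arm 1 survives if $Y_{1,l}\notin D_1$ for all $l\ge n$. By Lemma 2 this has probability at least $c(\sqrt n/\sigma)^\lambda$. The largest affordable $n$ therefore attains (1).

## 4 Lower Bound

We now show that the budget in Theorem 2 is needed when arm 1 is new and its rivals are established.

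**Theorem 3.** *There is a constant $C$ with the following property. Suppose $n_1=1$ and $n_j\ge C\sigma^2\log(2\sigma)$ for $j\ne1$. Under any policy with expected total payment at most $B$, arm 1 survives with probability at most $Cq(\sigma,B)$. This holds even if the policy knows the attribute vectors and sees each $\theta_t$ in advance.*

We may assume $k\le2$ and $R\ge1$. Bounding $P(\Phi_1\le B)$ would not suffice, since a policy can concentrate its spending on promising histories. We instead compare the toll with a threshold at each scale.

Fix $\delta>0$ so small that

$$
D=\{x:\theta\cdot x\le H_1(\theta)-\delta\ \ \forall\theta\in\Theta\}
$$

is admissible. Let $\mathcal G$ be the event that $|Y_{j,l}-u_j|\le\delta/\theta_{\max}$ for all $j\ne1$ and $l\ge n_j$. By Lemma 1 and the reflection principle, the hypothesis on the $n_j$ gives $P(\mathcal G^c)\le1/\sigma\le Cq(\sigma,B)$.

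On $\mathcal G$, a pull of arm 1 at count $n$ costs at least $\theta_{\min}\operatorname{dist}(Y_{1,n},D^c)$. For an interval $I$ of Brownian times, define

$$
\Psi I=\theta_{\min}\sum_{s\in G\cap I}\operatorname{dist}(W_s,D^c).
$$

Let $\alpha=\lambda$ if $k\le1$, and $\alpha=1$ if $k=2$. Then $\alpha\le1$, $\alpha<\gamma$, and

$$
g(r)\le C(r/r')^\alpha g(r')\qquad(r\ge r'>0).\tag{7}
$$

Fix $\beta\in(\alpha,\gamma)$. From now on, $i$ and $j$ index scales. Put

$$
J=\lfloor\log_2R\rfloor,\qquad s_j=4^j,\qquad b_j=\bar B\,2^{\beta(J-j)}.
$$

The first lemma says that touching $D$ is rarely cheap.

**Lemma 3.** *Let $0\le i\le J-2$ and let $\tau$ be a stopping time. On $\{\tau\in[s_i,s_{i+1}],\ W_\tau\in D\}$,*

$$
P\big(\Psi(\tau,\tau+s_i]\le b_i\mid\mathcal F_\tau\big)\le e_i:=C\big(2^{-ci}+2^{-c(J-i)}\big).
$$

*Proof.* Consecutive grid points $s<s'$ satisfy $s'-s=ss'/\sigma^2$ and $s'\le2s$. Since $5s_i\le\sigma^2$, the spacing throughout $[s_i,5s_i]$ is comparable to $1/\nu$, where $\nu=\sigma^22^{-4i}$. Put $\zeta=2^{-(\gamma-\beta)(J-i)}$. The definition of $R$ gives

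$$
\sigma^22^{-\gamma i}\ge b_i/\zeta.\tag{8}
$$

Measure time from $\tau$, and let $x=W_\tau$. A *trial of size $\rho$* starts at a stopping time $v\le\rho^2$ at which the path is within $\rho$ of $x$. It succeeds if the toll during $[v+\rho^2,v+2\rho^2]$ exceeds $b_i$.

We find a range $[\rho_-,\rho_+]$, with $\rho_+\le2^{i-1}$, in which every trial succeeds with conditional probability at least $c$. In each range below, (8) makes $\nu\rho^2$ large, so the window contains order $\nu\rho^2$ grid points. For $k=0$ this uses $b_i\ge\sigma\ge\rho$.

*Case $k=0$.* Choose $\mathbb B(y,1)\subset K$, so that $\mathbb B(x+\rho y,\rho)\subset D$. With probability at least $c$, the path spends the whole window in the concentric ball of half the radius. The toll is then at least $c\nu\rho^3$. By (8), we may take $\rho_-=C\zeta^{1/3}2^i$ and $\rho_+=2^{i-1}$.

*Case $k=2$.* For $\rho\le1$, convexity and (3) give $\mathbb B(x+\rho(x'-x),\rho\rho_0)\subset D$. The same argument gives toll at least $c\nu\rho^3$. Take $\rho_-=C\zeta^{1/3}$ and $\rho_+=1/2$.

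*Case $k=1$.* Take $x'$ from (3), $\rho_-=C(1+\zeta2^i)$ and $\rho_+=2^{i-1}$. With probability at least $c$, the component of $W-x'$ in $\operatorname{span}K$ stays in $K$ throughout the window.

Let $\mathcal V$ count the grid times in the window at which the normal component has absolute value at most $\rho_0/2$. This count is independent of the first component. One-dimensional Gaussian estimates give $E\mathcal V\asymp\nu\rho\ge1$ and

$$
E\mathcal V^2\le C\nu\rho\Big(1+\sum_{l\le C\nu\rho^2}(l/\nu)^{-1/2}\Big)\le C(\nu\rho)^2.
$$

By the Paley–Zygmund inequality, the toll is at least $c\nu\rho$ with probability at least $c$. By (8), this exceeds $b_i$.

In all three cases $\rho_-/\rho_+\le C(\zeta^{1/3}+2^{-i})$, so the lemma is trivial if the range is empty. Otherwise, run trials of sizes $\rho_l=L^l\rho_-\le\rho_+$. Start trial $l$ when the path first reaches distance $\rho_l$ from $x$, or at time $\rho_l^2$ if that is earlier.

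Count a success only if the path also stays at distance less than $L\rho_l$ from $x$ until the window ends. For a large constant $L$, each trial still succeeds with conditional probability at least $c/2$, and its outcome is determined when the next trial starts. So all trials fail with probability at most $C(\rho_-/\rho_+)^{c'}$, for some $c'>0$. □

Define the decreasing events

$$
E_j=\{\Psi(s_i,s_{i+2}]\le b_i\text{ for all }0\le i\le j-2\}\in\mathcal F_{s_j}.
$$

The next lemma shows that staying under all the thresholds is, up to a constant, as unlikely as avoiding $D$ altogether.

**Lemma 4.** *For $0\le j\le J$,*

$$
E\Big[\exp\Big(\frac{|W_{s_j}-u_1|^2}{24s_j}\Big);E_j\Big]\le\frac C{g(2^j)}.
$$

*Proof.* We first bound $P(E_j)$, and may assume $j\ge2$. By Lemma 2(a), the path avoids $D$ during $[1,s_{j-1}]$ with probability at most $C/g(2^j)$.

Otherwise, there is a last $i\le j-2$ for which it hits $D$ during $[s_i,s_{i+1}]$. Fix $i$, and let $\tau$ be the first hit in that interval. On $E_j$, three things then happen:

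- $E_i$ holds;
- $\Psi(\tau,\tau+s_i]\le b_i$;
- if $i\le j-4$, the path avoids $D$ during $[s_{i+2},s_{j-1}]$.

Let $\xi=|W_{s_{i+2}}-W_\tau|/2^i$. By Lemma 2(a) and (7), the third event has probability at most $C(1+\xi)g(2^i)/g(2^j)$ given $\mathcal F_{s_{i+2}}$. This bound is trivially valid for $i>j-4$. Since $E[\xi^2\mid\mathcal F_\tau]\le C$, Cauchy–Schwarz and Lemma 3 give

$$
g(2^j)P(E_j)\le C+C\sum_{i\le j-2}\sqrt{e_i}\;g(2^i)P(E_i).
$$

The sum of the $\sqrt{e_i}$ is bounded independently of $J$. The discrete Gronwall inequality yields $P(E_j)\le C/g(2^j)$.

To insert the weight, let $\xi_i=|W_{s_i}-W_{s_{i-1}}|/2^i$ for $0\le i\le j$, with the convention $s_{-1}=0$. Let $w_i$ be probability weights proportional to $2^{-3(j-i)/2}$. Cauchy–Schwarz gives

$$
|W_{s_j}-u_1|^2/s_j\le6\sum_iw_i\xi_i^2.
$$

By Jensen's inequality, the exponential in the lemma is at most $\sum_iw_ie^{\xi_i^2/4}$. Now $E_j\subset E_{i-1}$, where $E_{-1}$ is the whole space, and $E_{i-1}$ is independent of $\xi_i$. The expectation is therefore at most $C\sum_i2^{-3(j-i)/2}/g(2^i)$. By (7), this is at most $C/g(2^j)$. □

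*Proof of Theorem 3.* Let $A_j$ be the event that $\mathcal G$ holds, that $\Psi(s_j,\infty)>b_j$, and that arm 1 is pulled at every count $n$ with $\sigma^2/n>s_j$. The policy pays more than $b_j$ on $A_j$, so

$$
P(A_j)\le B/b_j\le2^{-\beta(J-j)}.
$$

Consider the first $j\le J$, if any, with $\Psi(s_j,\infty)>b_j$. If there is none, $E_J$ holds. If there is one, $E_j$ holds. Hence

$$
P(\text{arm 1 survives})\le P(\mathcal G^c)+P(E_J)+\sum_{j=0}^JP(A_j\cap E_j).\tag{9}
$$

The policy cannot see future reviews. So $A_j$ depends only on $(W_s)_{s>s_j}$ and on randomness independent of $W$. By the Markov property, $P(A_j\mid\mathcal F_{s_j})$ is a function of $y=W_{s_j}-u_1$, with values in $[0,1]$.

Choose $p>1$ with $\beta(1-1/p)>\alpha$, and an integer $h\ge1$ with $p4^{-h}\le1/12$. For $j\ge h$, put $w=W_{s_{j-h}}-u_1$. The ratio of the conditional density of $y$ given $\mathcal F_{s_{j-h}}$ to its unconditional density is at most $C\exp(y\cdot w/s_j)$. Hölder's inequality gives

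$$
P(A_j\mid\mathcal F_{s_{j-h}})\le CP(A_j)^{1-1/p}\exp\Big(\frac{p|w|^2}{2s_j}\Big)\le CP(A_j)^{1-1/p}\exp\Big(\frac{|w|^2}{24s_{j-h}}\Big).
$$

Integrate over $E_{j-h}\supset E_j$, and apply Lemma 4 and (7):

$$
P(A_j\cap E_j)\le\frac{CP(A_j)^{1-1/p}}{g(2^j)}\le\frac{C\,2^{-(\beta(1-1/p)-\alpha)(J-j)}}{g(2^J)}.
$$

For $j<h$ the same bound is immediate, because $g(2^j)\le C$. The sum in (9) is thus dominated by a geometric series, and the right side of (9) is at most $C/g(R)\le Cq(\sigma,B)$. □

## 5 Conclusion

We determined, up to constants, the best chance of survival that any budget can give a new arm facing established rivals. Three contested directions keep this chance bounded below at no cost and at every noise level. With fewer, a constant chance costs order $\sigma^2$, and (1) gives the return on every smaller budget.

Our guarantees also hold when all arms start with one review, but we have proved a matching converse only for established rivals. The exact rates for a simultaneous start remain open, as do finite-time regret bounds at these budgets.
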